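# Optimal Adjacency Constraints for Hierarchical Reinforcement Learning: Exact Suboptimality and Minimal Subgoal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goal-conditioned hierarchical reinforcement learning (HRL) can shrink its high-level action space by allowing only subgoals that are reachable within $k$ steps. Zhang et al. bounded the resulting value loss in stochastic Markov decision processes (MDPs) by a transition mismatch rate. In this paper, we determine the worst-case loss exactly and show that the action space can be reduced much further. The published bound fails when mismatch is measured entrywise. When mismatch is $\varepsilon$ in total variation, the worst-case loss is $\Lambda(\varepsilon)=\varepsilon kR_{\max}/\big((1-\gamma)(1-\gamma+\gamma\varepsilon)\big)$. For $\varepsilon\le 1/16$, we prove that each state $s$ needs exactly $\kappa(s)$ reward-independent high-level actions, where $\kappa(s)$ counts the large eigenvalues of its subgoal-to-outcome matrix. With $\kappa(s)$ fixed distributions over adjacent subgoals, the worst-case loss is $(1+o(1))\Lambda(\varepsilon)$ as $\varepsilon\to0$. With $\kappa(s)$ single adjacent subgoals, it is $(3+o(1))\Lambda(\varepsilon)$. Any smaller set loses at least $0.42\,kR_{\max}$ on some task.

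## 1 Introduction

Hierarchical reinforcement learning divides a long task between a high-level policy that names subgoals and a low-level policy that pursues them [3], [4]. The high level then has one action for every state. This raises two questions: how many of these actions are needed, and what does it cost to discard the others?

Zhang, Guo, Tan, Hu and Chen [1], [2] keep the subgoals that can be reached within the $k$ steps between two high-level decisions. Their main theorem [1, Theorem 2] states that, in a stochastic MDP, this adjacency constraint costs at most

$$\frac{\mu_k\,kR_{\max}}{2(1-\gamma)^2}. \tag{1}$$

Here $\mu_k$ measures, entry by entry, how the outcome distribution changes when a subgoal is replaced by a sample of its own outcome. The theorem leaves open whether (1) is tight. It also retains every state that is reachable with positive probability, so under noise of full support it discards nothing.

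In this paper, we settle the worst-case loss and, for small mismatch, the number of actions. We work in the setting of [1], under the same reward assumption. Our contributions are as follows.

- We find the exact worst-case loss $\Lambda(\varepsilon)$ of the adjacency constraint, for every $k$, every $\gamma$ and every total variation mismatch $\varepsilon$ (Theorem 1). The extremal MDPs also disprove (1) as stated.
- Our main result replaces the adjacent region by a reward-independent action set of the smallest possible size, with no first-order increase in the worst-case loss (Theorem 2). The bounds do not depend on the number of states.
- If the retained actions must be single subgoals, we show that the worst-case loss grows by a factor that tends to exactly $3$ (Theorems 2 and 3).

Section 2 fixes the setting and Section 3 states the results. Section 4 gives the selection procedure, Section 5 discusses earlier work, and Section 6 concludes. The appendices contain the proofs.

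## 2 Preliminaries

Consider a finite communicating MDP with state space $\mathcal S$, transition kernel $P$ and one-step rewards in $[0,R_{\max}]$. Put $B=kR_{\max}$. The analysis in [1] uses an invertible map between states and subgoals, so we identify the two.

Let $d(s,g)$ be the minimal expected time to hit $g$ from $s$. A low-level policy is *optimal* if, at state $s$ with subgoal $g$, it takes an action minimizing $\sum_x P(x\mid s,a)\,d(x,g)$. The high level issues a subgoal every $k$ steps and discounts by $\gamma\in[0,1)$ per block. We write $P^k(x\mid s,g)$ for the probability that a block started at $s$ with subgoal $g$ ends at $x$. Our upper bounds hold for any fixed low-level policy, and our examples use optimal ones.

The *maximal adjacent region* $\mathcal G_{\rm AM}(s,k)$ consists of the states that some policy reaches from $s$ within $k$ steps with positive probability.

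**Assumption 1** ([1, Assumption 1]). The expected reward of a block is $\sum_x P^k(x\mid s,g)\,\tilde r(s,x)$ for some $\tilde r:\mathcal S\times\mathcal S\to[0,B]$.

We call any function $\tilde r:\mathcal S\times\mathcal S\to[0,B]$ a *task*. Its unconstrained optimal value satisfies

$$V^*(s)=\max_g\sum_x P^k(x\mid s,g)\big(\tilde r(s,x)+\gamma V^*(x)\big).$$

The *loss* of a high-level policy $\pi$ is $\|V^*-V^\pi\|_\infty$.

Distributions are row vectors, functions are column vectors, and $e_x$ is the point mass at $x$. For a matrix $X$, row $g$ is $X_g$, and $\|X\|=\max_g\|X_g\|_1$. This norm is submultiplicative. We write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$, so that $|pf-qf|\le\mathrm{TV}(p,q)$ whenever $0\le f\le1$.

## 3 Formulation and Theoretical Analysis

The choices open to the high level at a given state are described by one stochastic matrix.

**Definition 1 (Outcome matrix and mismatch rates).** The outcome matrix at $s$ is $K^{(s)}(g,x)=P^k(x\mid s,g)$. Its mismatch rates are

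$$\mu_k=\max_{s,g,x}\big|\big(K^{(s)}-(K^{(s)})^2\big)(g,x)\big|,\qquad \varepsilon_k=\tfrac12\max_s\big\|K^{(s)}-(K^{(s)})^2\big\|.$$

The first is the rate used in [1]. The proof of (1) bounds an $\ell_1$ norm by an $\ell_\infty$ norm, which is not valid. With that step corrected, it gives $\varepsilon_kB/(1-\gamma)^2$. We take this corrected bound as our baseline.

**Definition 2 (Menu and deficiency).** A *menu* assigns to each state $s$ a finite nonempty set $\mathcal C(s)$ of distributions over subgoals. Point masses are called *single subgoals*. The *deficiency* of the menu is

$$\max_{s,g}\ \min\Big\{\mathrm{TV}\big(K^{(s)}_g,q\big):\ q\in\operatorname{conv}\{\nu K^{(s)}:\nu\in\mathcal C(s)\}\Big\}.$$

Let $V^{\mathcal C}$ be the optimal value when $\mathcal C(s)$ is the high-level action set at $s$. It is attained by choosing one menu item per state. For a menu of single subgoals, this is a deterministic policy.

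### 3.1 Analysis on the Maximal Adjacent Region

Define the increasing function

$$\Lambda(\tau)=\frac{\tau B}{(1-\gamma)(1-\gamma+\gamma\tau)}.$$

The following lemma adapts the overlap argument of Lobel and Parr [5].

**Lemma 1.** *If a menu has deficiency at most $\tau$, then $\|V^*-V^{\mathcal C}\|_\infty\le\Lambda(\tau)$ for every task.*

*Proof.* See Appendix A.1.

**Theorem 1.** *Let $k\ge1$ and $\gamma\in[0,1)$.*

*(a) For every MDP and task, some deterministic policy with subgoals in $\mathcal G_{\rm AM}(s,k)$ has loss at most $\Lambda(\varepsilon_k)$.*

*(b) For every $\varepsilon\in(0,1)$ and $\xi>0$, there is a communicating MDP satisfying Assumption 1, with an optimal low-level policy, such that $\varepsilon_k=\varepsilon$, $\mu_k\le\xi$, and every adjacency-constrained policy has loss at least $\Lambda(\varepsilon)-\xi$.*

*Proof.* See Appendices A.1 and B.2.

The bound $\Lambda(\varepsilon_k)$ is strictly below the baseline whenever $\gamma\varepsilon_k>0$, and it never exceeds the value range $B/(1-\gamma)$. By part (b), the loss can approach that whole range while (1) tends to zero.

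### 3.2 Analysis on Minimal Menus

We now ask how much of the adjacent region can be dropped. Throughout, $\varepsilon\le1/16$ and

$$\delta=\frac{1-\sqrt{1-8\varepsilon}}4,\qquad\text{so that}\quad \delta(1-2\delta)=\varepsilon,\quad \delta<0.08<\tfrac1{12},\quad \delta\le2\varepsilon .$$

**Definition 3 (Control rank).** The control rank $\kappa$ of a stochastic matrix is the number of its eigenvalues of modulus greater than $1/2$, counted with algebraic multiplicity. We write $\kappa(s)$ for the control rank of $K^{(s)}$.

Standard functional calculus (compare [6, Section 3]) shows that a matrix with small mismatch is close to one of rank $\kappa$.

**Lemma 2.** *Let $K$ be stochastic with $\|K-K^2\|\le2\varepsilon$. Then $K=L+Z$, where $L$ and $Z$ commute, $\operatorname{rank}L=\kappa$ and $\|Z\|\le2\delta$. Every $h$ in the column space of $L$ satisfies $\|Kh-h\|_\infty\le2\delta\|h\|_\infty$.*

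*Proof.* See Appendix A.2.

Low rank is not enough, since even a polygon can have arbitrarily many vertices. We need $\kappa$ subgoals that can be told apart from their outcomes.

**Definition 4 (Decoder).** A *decoder* of size $m$ for $K$ is a family of functions $a_1,\dots,a_m\ge0$ with $\sum_i a_i\le1$. Its *error* is $\max_i\big(1-\max_x (Ka_i)(x)\big)$.

**Lemma 3.** *Under the hypothesis of Lemma 2, $K$ has a decoder of size $\kappa$ and error at most $\delta$.*

*Proof.* See Appendix A.3.

The subgoals at which the functions $Ka_i$ peak turn out to represent all the others.

**Theorem 2 (Main theorem).** *Suppose $\varepsilon_k\le\varepsilon\le1/16$.*

*(a) There is a menu consisting, at each $s$, of $\kappa(s)$ single subgoals in $\mathcal G_{\rm AM}(s,k)$, with deficiency at most*

$$\tau_1=\frac34\Big(\frac1{\sqrt{1-8\varepsilon}}-1\Big)=3\varepsilon+O(\varepsilon^2).$$

*Moreover $\tau_1\le5\varepsilon$. For every task and every $\gamma$, we have $\|V^*-V^{\mathcal C}\|_\infty\le\Lambda(\tau_1)$.*

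*(b) There is a menu consisting, at each $s$, of $\kappa(s)$ distributions on $\mathcal G_{\rm AM}(s,k)$, with deficiency at most*

$$\tau_2=\varepsilon+86\,\varepsilon^{3/2}.$$

*For every task and every $\gamma$, we have $\|V^*-V^{\mathcal C}\|_\infty\le\Lambda(\tau_2)$.*

*(c) Any menu, adjacent or not, with $|\mathcal C(s)|<\kappa(s)$ at some state has deficiency at least $\frac12-\delta>0.42$. For some task, it has $\|V^*-V^{\mathcal C}\|_\infty\ge(\frac12-\delta)B$.*

*Proof.* See Appendix A.4.

Thus, in every such MDP and for every tolerance in $[5\varepsilon,\,0.42]$, the smallest menu with deficiency within that tolerance has exactly $\kappa(s)$ items at $s$. The proof treats states separately, so a state with mismatch above $1/16$ can keep its whole adjacent region.

The saving can be arbitrarily large. Take a deterministic MDP with a "stay" action, and append a coordinate that is redrawn uniformly from $m$ values at every step. The optimal low-level policy goes to the target position and waits there. The outcome matrix is then idempotent, and $\kappa(s)=|\mathcal G_{\rm AM}(s,k)|/m$.

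### 3.3 Analysis on the Leading Constants

Fix $k$ and $\gamma$, and let $\varepsilon\to0$. The bound in Theorem 2(b) is $(1+o(1))\Lambda(\varepsilon)$. By Theorem 1(b), no adjacent menu of any size has a better worst case. The bound in Theorem 2(a) is $(3+o(1))\Lambda(\varepsilon)$, and this is also optimal.

**Theorem 3.** *Fix $k\ge1$, $\gamma\in[0,1)$ and $c<3$. For all sufficiently small $\varepsilon>0$, there is a communicating MDP with an optimal low-level policy and $\varepsilon_k\le\varepsilon$ that has the following property. For every menu of at most $\kappa(s)$ single subgoals per state, some one-step reward satisfying Assumption 1 gives $\|V^*-V^{\mathcal C}\|_\infty\ge c\,\Lambda(\varepsilon)$.*

*Proof.* See Appendix B.3.

## 4 HRL with Minimal Adjacency Constraint

The proof of Theorem 2(a) gives a selection procedure that uses neither the reward nor the discount.

**Algorithm 1: Subgoal selection at state $s$**

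1. Restrict $K^{(s)}$ to $\mathcal G_{\rm AM}(s,k)$ and call the result $K$. Compute $L$ and $\kappa$. Start with the decoder $a_1\equiv1$.
2. While the decoder has fewer than $\kappa$ functions:
   - Enlarge it by formula (4).
   - While its error exceeds $\delta$, choose $x_i\in\arg\max Ka_i$. Replace the decoder by one maximizing $\min_i(Ka_i)(x_i)$, which is a linear program.
3. Return subgoals $x_i\in\arg\max Ka_i$ for $i=1,\dots,\kappa$.

By Appendix A.3, the inner loop starts with error at most $5\delta<\frac12-\delta$. Inequality (3) then shows that the value of the linear program increases strictly at each pass. No tuple $(x_i)$ can recur, so the procedure terminates.

## 5 Related Work

The closest work is that of Zhang et al. [1], [2]. The setting and the mismatch rate are theirs, as is the replacement of a subgoal by a sample of its outcome, which we use in Theorems 1(a) and 2(b). Nachum et al. [4] bound the suboptimality of goal representations by total variation distances. Lobel and Parr [5] obtained the tight form of the simulation lemma of Kearns and Singh [7]. Theorem 1(a) is a direct combination of [1] and [5]. The new part of Theorem 1 is the lower bound, which must defeat every adjacent subgoal under an optimal low-level policy. Even-Dar and Mansour [8] pointed out the weakness of entrywise transition errors in state aggregation.

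Action spaces of flat MDPs have been reduced by exploiting redundancy [9], grouping similar actions [10] and selecting representative ones [11]. Theorem 2 instead derives the exact number of actions from the mismatch hypothesis. The word "deficiency" is borrowed from Le Cam [12].

Small mismatch means that the outcome matrix is almost idempotent. The structure of exactly idempotent stochastic matrices is classical [13] and covers the case $\varepsilon=0$. Kitaev [6] proved that an almost idempotent quantum channel factors approximately through a finite-dimensional $C^*$-algebra, with dimension-free linear error. Such channels have since been studied in connection with metastability [14]. Our inequality (5) is a classical factorization of this kind, so we do not claim its order $O(\varepsilon)$ as new. The plan of alternating enlargement with error reduction is also Kitaev's. His constant and range of $\varepsilon$ are unspecified, and his proof uses topological and cohomological tools. Our elementary argument gives an explicit range and the optimal leading constants.

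## 6 Conclusion

We determined the worst-case cost of the adjacency constraint. We also showed that $\kappa(s)$ adjacent actions achieve this cost to first order, that fewer cannot, and that insisting on single subgoals triples it.

The results concern finite MDPs under Assumption 1, and Algorithm 1 requires the outcome matrix. We have not run experiments. The range $1/16<\varepsilon<1/8$ is not treated. At $\varepsilon=1/8$ the spectral gap behind $\kappa$ can close, as the matrix with rows $(\frac34,\frac14)$ and $(\frac14,\frac34)$ shows.

## Appendix A: Proofs of Theorems

### A.1 Proof of Lemma 1 and Theorem 1(a)

We have $0\le V^{\mathcal C}\le V^*\le B/(1-\gamma)$. Let $\Delta=\|V^*-V^{\mathcal C}\|_\infty$ and fix $s$. Let $p$ be the outcome distribution of an optimal subgoal at $s$. Choose $q$ in the convex hull of the menu's outcome distributions with $t=\mathrm{TV}(p,q)\le\tau$.

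The functions $f^*=\tilde r(s,\cdot)+\gamma V^*$ and $f=\tilde r(s,\cdot)+\gamma V^{\mathcal C}$ take values in $[0,B/(1-\gamma)]$. The Bellman equations give $V^*(s)=pf^*$ and $V^{\mathcal C}(s)\ge qf$. The entrywise minimum $p\wedge q$ has mass $1-t$, so

$$V^*(s)-V^{\mathcal C}(s)\le(p\wedge q)(f^*-f)+(p-p\wedge q)f^*\le(1-t)\gamma\Delta+\frac{tB}{1-\gamma}.$$

The right side is nondecreasing in $t$. Replacing $t$ by $\tau$ and maximizing over $s$ gives $\Delta\le\Lambda(\tau)$.

For Theorem 1(a), let $K=K^{(s)}$. Each row $K_g$ is supported on $\mathcal G_{\rm AM}(s,k)$ and is within $\varepsilon_k$ of $\sum_xK(g,x)K_x$ in total variation. So the menu of all adjacent single subgoals has deficiency at most $\varepsilon_k$. ∎

### A.2 Proof of Lemma 2

The function $\zeta(x)=\frac12(1-\sqrt{1-4x})$ satisfies $\zeta-\zeta^2=x$. Its power series has nonnegative coefficients and radius of convergence $1/4$. Put $Z=\zeta(K-K^2)$ and $L=K-Z$. These matrices commute, $\|Z\|\le\zeta(2\varepsilon)=2\delta$, and $Z-Z^2=K-K^2$. Hence

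$$(I-K-Z)L=0 .$$

For $h$ in the column space of $L$, this gives $Kh-h=-Zh$, which proves the last claim.

The same identity reads $L^2=(I-2Z)L$. Since $\|2Z\|<1$, the matrix $\Pi=(I-2Z)^{-1}L$ is defined and idempotent. Thus $\operatorname{rank}L=\operatorname{tr}\Pi$.

Triangularize $K$ over $\mathbb C$. A diagonal entry $\lambda$ of $K$ and the corresponding entry $z$ of $Z$ satisfy $\lambda-\lambda^2=z-z^2$ and $|z|\le2\delta<\frac12$. Either $\lambda=z$, in which case $|\lambda|<\frac12$, or $\lambda=1-z$, in which case $|\lambda|>\frac12$. The entry $(\lambda-z)/(1-2z)$ of $\Pi$ is $0$ in the first case and $1$ in the second. So $\operatorname{tr}\Pi=\kappa$. ∎

### A.3 Proof of Lemma 3

Let $\eta_m$ be the least error of a decoder of size $m$. It is attained by compactness, and $\eta_1=0$.

*Error reduction.* Take a decoder with error at most $\eta<\frac12$. Scale each $a_i$ down so that $h_i=Ka_i$ has maximum exactly $1-\eta$, attained at $x_i$. Then $\sum_ih_i\le1$ and $|Kh_i-h_i|\le\varepsilon$. Define

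$$b_i=\frac{(h_i-\eta)_+}{1-2\eta}. \tag{2}$$

Each $b_i$ is at most $1$. At a point where two or more are positive, their sum is at most $(1-2\eta)/(1-2\eta)=1$. So $(b_i)$ is a decoder, and

$$(Kb_i)(x_i)\ge\frac{(Kh_i)(x_i)-\eta}{1-2\eta}\ge1-\frac{\varepsilon}{1-2\eta}. \tag{3}$$

If $\eta_m<\frac12$, minimality therefore gives $\eta_m(1-2\eta_m)\le\varepsilon$. The roots of $\eta(1-2\eta)=\varepsilon$ are $\delta$ and $\frac12-\delta$. Hence $\eta_m<\frac12-\delta$ implies $\eta_m\le\delta$.

*Enlargement.* Suppose $m<\kappa$ and $\eta_m\le\delta$. Normalize as above, so that $\max h_i=h_i(x_i)=1-\delta$. The column space of $L$ has dimension greater than $m$, so it contains a nonzero $h$ vanishing at $x_1,\dots,x_m$. Scale $h$ so that $\max h=\|h\|_\infty=1$. With $\alpha=3/(1-2\delta)$, put

$$w_i=\alpha h_i-h,\qquad c_i=(1+w_i-\max w_i)_+\quad(1\le i\le m),\qquad c_0=h_+ . \tag{4}$$

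We check that $c_0,\dots,c_m$ form a decoder. Each takes values in $[0,1]$. Evaluating $w_i$ at $x_i$ gives $\max w_i\ge\alpha(1-\delta)$. Fix a point $y$, and call an index $i\ge1$ *active* if $c_i(y)>0$. For an active index,

$$c_i(y)\le\alpha h_i(y)-\beta,\qquad\text{where }\beta=\alpha(1-\delta)-1+h(y)\ge1 .$$

- If no index is active, the sum of all the functions at $y$ is $c_0(y)\le1$.
- If exactly one index $i$ is active, then $c_i(y)\le\min\{1,\,1-h(y)\}=1-c_0(y)$.
- If two or more are active, the sum is at most $\alpha-2\beta+h_+(y)=-1-2h(y)+h_+(y)\le1$.

Next we bound the error. Lemma 2 gives $Kw_i\ge w_i-\alpha\varepsilon-2\delta=w_i-5\delta$. So $Kc_i\ge1-5\delta$ at a maximizer of $w_i$. Likewise, $Kc_0\ge1-2\delta$ at a maximizer of $h$.

Since $\delta<\frac1{12}$, we get $\eta_{m+1}\le5\delta<\frac12-\delta$. Error reduction yields $\eta_{m+1}\le\delta$, and induction gives $\eta_\kappa\le\delta$. ∎

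### A.4 Proof of Theorem 2

Fix $s$, and write $K=K^{(s)}$, $\kappa=\kappa(s)$ and $\mathcal X=\mathcal G_{\rm AM}(s,k)$. In (a) and (b), Lemma 1 reduces the claim to the deficiency bound.

The columns of $K$ outside $\mathcal X$ vanish. So the $\mathcal X\times\mathcal X$ block of $K$ is stochastic, satisfies the hypothesis of Lemma 2, and has the same nonzero eigenvalues as $K$. Apply Lemma 3 to this block and normalize. We obtain a decoder $(a_i)_{i\le\kappa}$ on $\mathcal X$ and points $x_i\in\mathcal X$ such that $h_i=Ka_i$ satisfies $\max_{\mathcal X}h_i=h_i(x_i)=1-\delta$.

Let $b_i$ be given by (2) with $\eta=\delta$. By (3), $(Kb_i)(x_i)\ge1-\delta$. For a matrix $X$, let $X_C$ consist of its rows $x_1,\dots,x_\kappa$.

**Part (a).** *Step 1: a decoder close to the range of $K$.* Choose a row-stochastic $|\mathcal S|\times\kappa$ matrix $A'$ with $A'(y,i)\ge a_i(y)$ for $y\in\mathcal X$. We construct a row-stochastic $A$ with

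$$A(y,i)\ge b_i(y)\ \ \text{for } y\in\mathcal X,\qquad \|A-KA'\|\le2\delta .$$

For $y\notin\mathcal X$, take $A_y=(KA')_y$. Now let $y\in\mathcal X$. If $b_i(y)>h_i(y)$, then

$$b_i(y)-h_i(y)=\frac{\delta\,(2h_i(y)-1)}{1-2\delta}\le\delta .$$

This requires $h_i(y)>\frac12$, which holds for at most one $i$. Since $(KA')(y,i)\ge h_i(y)$, the entrywise maximum of $(KA')_y$ and $(b_i(y))_i$ has mass $1+\sigma$ with $0\le\sigma\le\delta$. Remove mass $\sigma$ while staying above $(b_i(y))_i$, which is possible because $\sum_ib_i(y)\le1$. The result is $A_y$.

Put $H=KA$. It is row-stochastic and $H(x_i,i)\ge1-\delta$. Hence the $x_i$ are distinct and $\|H_C-I\|\le2\delta$.

*Step 2: interpolation.* Apply Lemma 2 to the full matrix $K$. Set $Y=A-LA'=(A-KA')+ZA'$, so that $\|Y\|\le4\delta$. Then

$$F:=H-ZY=L(KA'+Y),\qquad\|F-H\|\le8\delta^2,\qquad\|F_C-I\|\le2\delta+8\delta^2<1 .$$

So $F_C$ is invertible, and the $\kappa$ columns of $F$ form a basis of the column space of $L$. With $W=FF_C^{-1}$, it follows that $L=WL_C$ and

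$$\|W\|\le\frac{1+8\delta^2}{1-2\delta-8\delta^2}=\frac{1+8\delta^2}{(1-4\delta)(1+2\delta)} .$$

Using $K=Z+W(K_C-Z_C)$ and $WF_C=F$, we obtain

$$K-HK_C=Z-WZ_C+\big(W(I-F_C)+F-H\big)K_C .$$

Therefore

$$\tfrac12\|K-HK_C\|\le\delta+4\delta^2+2\delta(1+2\delta)\|W\|\le\frac{3\delta}{1-4\delta}=\tau_1 . \tag{5}$$

Each row of $HK_C$ is a convex combination of $K_{x_1},\dots,K_{x_\kappa}$. So the menu $\{x_1,\dots,x_\kappa\}$ has deficiency at most $\tau_1$ at $s$. Finally, $\tau_1$ is convex in $\varepsilon$, vanishes at $0$, and is below $5/16$ at $\varepsilon=1/16$. Thus $\tau_1\le5\varepsilon$.

**Part (b).** If $\varepsilon=0$, use (a). Otherwise let $t=\sqrt\varepsilon\le\frac14$, $M_i=K_{x_i}$ and $\ell_i(y)=1-H(y,i)$. The mismatch bound and (5) give

$$M_i\ell_i=1-(K^2A)(x_i,i)\le\delta+\varepsilon\le3\varepsilon,\qquad \mathrm{TV}(K_y,M_i)\le5\varepsilon+\ell_i(y). \tag{6}$$

The sets $G_i=\{\ell_i\le t\}$ are disjoint, and $\ell_i\ge\frac34$ on $G_j$ for $j\ne i$. By Markov's inequality,

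$$M_i(G_i^c)\le3t<1,\qquad M_i\Big(\bigcup_{j\ne i}G_j\Big)\le4\varepsilon. \tag{7}$$

Our menu consists of the distributions $\nu_i=M_i(\,\cdot\mid G_i)$, which are supported on $\mathcal X$. Put $q_i=\nu_iK$. Conditioning on $\ell_i\le t$ cannot raise the mean of $\ell_i$, so (6) gives $\mathrm{TV}(q_i,M_i)\le8\varepsilon$.

Define $q(y)=q_i$ if $y\in G_i$, and $q(y)=\sum_iH(y,i)q_i$ if $y$ lies in no $G_i$. Let $E$ be the matrix with rows $E_y=K_y-q(y)$. By (5) and (6),

$$\tfrac12\|E_y\|_1\le13\varepsilon+t\cdot\mathbf 1\Big[y\in\bigcup_iG_i\Big].$$

Since $\nu_iE=0$, only points outside $G_i$ contribute to $M_iE$. So (7) gives

$$\tfrac12\|M_iE\|_1\le3t\cdot13\varepsilon+4\varepsilon t=43\,\varepsilon t .$$

For any $g$, inequality (5) puts $K_g$ within $10\varepsilon$ in $\ell_1$ of a convex combination of the $M_i$. Using $\varepsilon\le t/4$, we get

$$\tfrac12\|K_gE\|_1\le43\,\varepsilon t+10\varepsilon(13\varepsilon+t)\le86\,\varepsilon t .$$

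Now $K_gE=K_gK-\sum_yK(g,y)q(y)$, and the last sum lies in $\operatorname{conv}\{q_i\}$. As $\mathrm{TV}(K_g,K_gK)\le\varepsilon$, the deficiency at $s$ is at most $\varepsilon+86\,\varepsilon^{3/2}$.

**Part (c).** Suppose $|\mathcal C(s)|<\kappa$. For each $\nu\in\mathcal C(s)$, the probability vector $\nu KA$ has at most one entry above $\frac12$. So there is an $i$ such that $f=A(\cdot,i)$ satisfies $\nu Kf\le\frac12$ for all $\nu\in\mathcal C(s)$. Since $K_{x_i}f\ge1-\delta$, the deficiency is at least $\frac12-\delta$.

Take the task with $\tilde r(s,\cdot)=Bf$ and $\tilde r(s',\cdot)=B/2$ for $s'\ne s$. Every menu item earns at most $B/2$ per block in expectation. A policy that issues $x_i$ at $s$ earns at least $B/2$ per block, and at least $(1-\delta)B$ in the first block when started at $s$. The gap at $s$ is therefore at least $(\frac12-\delta)B$. ∎

## Appendix B: Worst-Case Environments

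### B.1 Reduction to $k=1$

Take a communicating MDP that pays $R_{\max}\rho(x)$ on entering $x$, where $0\le\rho\le1$. Form a new MDP on the states $(x,j)$ with $0\le j<k$. For $j>0$, every action moves $(x,j)$ to $(x,j-1)$. At $(x,0)$, action $a$ leads to $(x',k-1)$ with probability $P(x'\mid x,a)$. Entering $(x,j)$ pays $R_{\max}\rho(x)$.

The new MDP is communicating, and the distance from $(x',k-1)$ to $(g,i)$ is $k\,d(x',g)+k-1-i$. So an optimal low-level policy $\pi^*$ of the original MDP remains optimal when it ignores second coordinates. Under this policy,

$$P^k\big((x',j)\mid(x,j),(g,i)\big)=P\big(x'\mid x,\pi^*(x,g)\big).$$

Both mismatch rates and all control ranks therefore equal those of the original MDP with $k=1$.

A block from $(x,j)$ to $(x',j)$ pays $R_{\max}\big(j\rho(x)+(k-j)\rho(x')\big)$, so Assumption 1 holds. For $j=0$ the payment is $B\rho(x')$. A subgoal adjacent to $(x,0)$ has its first coordinate in $\mathcal G_{\rm AM}(x,1)$. It thus suffices to build examples with $k=1$ and reward $B\rho(x')$.

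### B.2 Proof of Theorem 1(b)

*Construction.* Let $n\ge2/\min\{\varepsilon,1-\varepsilon\}$. The MDP has a layer $\mathcal L_0=\{s_0\}$, layers $\mathcal L_1,\dots,\mathcal L_n$ of $n$ states each, and $n$ trap states. All trap states lead into one deterministic corridor of $n$ further states, which leads back to $s_0$. Let $\rho=1$ on the layers and $\rho=0$ elsewhere.

Let $D$ be uniform on the trap states. From $\mathcal L_n$, every action has outcome $D$. At $x\in\mathcal L_j$ with $j<n$, let $U$ be uniform on $\mathcal L_{j+1}$. The actions and their outcome distributions are

$$\text{safe}:\ U,\qquad\text{quit}:\ D,\qquad \text{aim}_y:\ \tfrac2ne_y+\big(1-\varepsilon-\tfrac2n\big)U+\varepsilon D\quad(y\in\mathcal L_{j+1}).$$

*Optimal low-level policy.* Fix such an $x$, and let $c_g$ be the mean of $d(\cdot,g)$ under $D$.

- Suppose $g$ lies in a layer after $\mathcal L_{j+1}$. All states of $\mathcal L_{j+1}$ are equally far from $g$. Trap states are strictly farther, since their paths to $g$ cross $\mathcal L_{j+1}$. So *safe* is the unique optimal action.
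- Suppose $g\notin\mathcal L_{j+1}\cup\dots\cup\mathcal L_n$. A path from $\mathcal L_{j+1}$ to $g$ must enter the trap, and the entry state has law $D$. Every state of $\mathcal L_{j+1}$ is thus at distance $1+c_g$. So *quit* is the unique optimal action.
- Suppose $g=y\in\mathcal L_{j+1}$. The other states of that layer are at distance $1+c_y$, and $c_y\ge n$. The expected remaining distance is $c_y$ for *quit* and $(1-\frac1n)(1+c_y)$ for *safe*. For an aiming action that hits $y$ with probability $p$, it is $(1-p)(1+c_y)-\varepsilon$. Here $p\ge2/n$ for $\text{aim}_y$ and $p\le1/n$ for the others. So $\text{aim}_y$ is the unique optimal action.

*Mismatch.* For $K=K^{(x)}$ we get $DK=D$ and $UK=(1-\varepsilon)U+\varepsilon D$. The row $D$ has mismatch $0$. The row $U$, which occurs at $s_0$, has mismatch $\varepsilon$.

Applying $K$ to the row $\text{aim}_y$ multiplies the coefficient of $e_y$ by $2/n$ and that of $U$ by $1-\varepsilon+2/n\le1$. It raises the coefficient of $D$ by $\varepsilon(1-\varepsilon)$, which is therefore the mismatch of this row.

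At all other states, the rows of the outcome matrix coincide and the mismatch is zero. So $\varepsilon_k=\varepsilon$. All entries of $K^{(x)}$, and hence of its square, lie in $[0,3/n]$. So $\mu_k\le3/n$.

*Loss.* From $s_0$, a fixed subgoal in $\mathcal L_n$ earns $B$ in each of the first $n-1$ blocks.

The subgoals adjacent to $x$ are $x$ itself, the states of $\mathcal L_{j+1}$ and the trap states. None induces *safe*, so a constrained policy falls into the trap with conditional probability at least $\varepsilon$ at each step. It then earns nothing for more than $n$ blocks. Its expected reward in block $j$, for $0\le j<n$, is therefore at most $B(1-\varepsilon)^{j+1}$. Its loss is at least

$$B\left(\frac{1-\gamma^{n-1}-\gamma^n}{1-\gamma}-\frac{1-\varepsilon}{1-\gamma(1-\varepsilon)}\right).$$

This tends to $\Lambda(\varepsilon)$ as $n\to\infty$. ∎

### B.3 Proof of Theorem 3

*Step 1: a matrix.* Choose $t\in(0,\frac14]$ with $t^2+2t^3=\varepsilon$, and let $n=\lceil t^{-3}\rceil$. Let $\Omega=\{u_i,v_i,w_i:1\le i\le n\}\cup\{z\}$. Let $U,V,W$ be the uniform distributions on the $u_i$, the $v_i$ and the $w_i$. Put

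$$p_i=(1-t)e_{v_i}+te_{w_i},\qquad \bar p=(1-t)V+tW,\qquad p=(1-t)U+tV .$$

Define a stochastic matrix $Q$ on $\Omega$ by

$$Q_{v_i}=Q_{w_i}=p_i,\qquad Q_{u_i}=(1-2t^2)U+t^2e_{u_i}+t^2p_i,\qquad Q_z=(1-t^3)p+t^3e_z .$$

We have $p_iQ=p_i$, $VQ=\bar p$ and $UQ=(1-t^2)U+t^2\bar p$. Consequently,

$$\begin{aligned}
Q_{u_i}Q-Q_{u_i}&=t^2(1-2t^2)\bar p+t^4p_i-(t^2-t^4)e_{u_i},\\
pQ-p&=t^2\big[(1+t-t^2)W-(1-t)U-(2t-t^2)V\big],\\
Q_zQ-Q_z&=(1-t^3)(pQ-p)+t^3(Q_z-e_z).
\end{aligned}$$

Hence $\frac12\|Q^2-Q\|\le t^2+2t^3=\varepsilon$.

The matrix is block triangular. The block $\{z\}$ has eigenvalue $t^3$. The block of the $u_i$ has eigenvalue $1-t^2$ once and $t^2$ otherwise. Each block $\{v_i,w_i\}$ has eigenvalues $1$ and $0$. So the control rank is $n+1$.

Comparing entries column by column also shows that, among the distinct rows, $Q_y$ uniquely maximizes the probability of $y$.

*Step 2: every selection misses something.* Let $\Delta=3t^2-5t^3$. We claim that, for any set $\mathcal R$ of at most $n+1$ rows of $Q$, there is $f:\Omega\to[0,1]$ with

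$$\max_{q\in\mathcal R}qf\le1-t,\qquad\max_yQ_yf\ge1-t+\Delta . \tag{8}$$

If $\mathcal R$ omits some $p_j$, take the indicator of $\{v_j,w_j\}$. If $\mathcal R$ omits every $Q_{u_i}$, take the indicator of $\{u_1,\dots,u_n\}$, and note that $1-t^2\ge1-t+3t^2$.

Otherwise $\mathcal R=\{p_1,\dots,p_n,Q_{u_i}\}$ for some $i$. Let $f=0$ at $u_i$, at $v_i$ and at every $w_j$. Let $f=(1-t)/(1-2t^2)$ at the other $u_j$, and $f=1$ elsewhere. Then $p_jf\le1-t$ and $Q_{u_i}f\le1-t$, while

$$Q_zf\ge pf\ge\frac{(1-t)^2}{1-2t^2}+t-\frac1n\ge(1-t)^2(1+2t^2)+t-t^3\ge1-t+\Delta .$$

*Step 3: an MDP.* The states are the words over $\Omega$ of length at most $T$. At a word $x$ of length less than $T$, action $y\in\Omega$ appends a letter drawn from $Q_y$. Words of length $T$ lead to the empty word. This MDP is communicating.

Suppose the subgoal $g$ begins with $xy$. From any sibling $xy'$, the agent must first return to the empty word, which takes a fixed time, and must then pass through $xy$. So all siblings are equally far from $g$, and farther than $xy$. An optimal action at $x$ therefore maximizes the probability of $y$, and has outcome $Q_y$. Every other subgoal also induces some row of $Q$.

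Thus $K^{(x)}$ is supported on the children of $x$, its block on the children is $Q$, and its other rows repeat rows of $Q$. At words of length $T$ the mismatch is zero. So $\varepsilon_k\le\varepsilon$, and $\kappa(x)=n+1$ at all shorter words.

Given a menu, choose $f_x$ as in (8) for the rows it induces at $x$. Define $\rho(\varnothing)=1$ and $\rho(xy)=\rho(x)f_x(y)$. Start at the empty word. In block $j$, for $0\le j<T$, a policy using the menu earns at most $B(1-t)^{j+1}$ in expectation. The policy that always issues a child $xy$ maximizing $Q_yf_x$ earns at least $B(1-t+\Delta)^{j+1}$. Hence

$$\|V^*-V^{\mathcal C}\|_\infty\ge B\Delta\sum_{j=0}^{T-1}(j+1)\gamma^j(1-t)^j-\frac{B\gamma^T}{1-\gamma}.$$

As $T\to\infty$, the right side tends to $B\Delta/(1-\gamma+\gamma t)^2$. The ratio of this limit to $\Lambda(\varepsilon)$ tends to $3$ as $\varepsilon\to0$. Taking $\varepsilon$ small and then $T$ large proves the theorem. ∎
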